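# NEARLY INSTANCE-OPTIMAL BEST POLICY IDENTIFICATION WITH CORRELATED SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Correlated sampling runs several alternatives on the same random seed. It was recently proposed as a way to speed up best arm identification without modelling the rewards. We study what it can achieve when the alternatives are policies in an episodic simulator with a general state space, unknown dynamics, and an unknown coupling. The task is to find the unique best of $K$ given policies with error probability at most $\delta$. We define an explicit instance-dependent hardness parameter $\mathcal T^*$. Suppose that rewards lie in $[0,1]$ and that each carries private noise of variance at least $\sigma^2$. Then every algorithm that is correct on all simulators needs $\mathcal T^*\log(1/\delta)$ expected episodes on the instance, and our algorithm COAST, given $\sigma$, uses $\mathcal T^*\log(K/\delta)$. Both statements hold up to factors polynomial in the horizon, $1/\sigma$ and $\log(2+\mathcal T^*)$. They apply to every $\delta\le 1/4$ and have no further terms in the number of states, actions or policies. The parameter $\mathcal T^*$ measures how the trajectories of different policies merge under a common seed. It can differ exponentially between two simulators of the same Markov decision process.

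## 1 INTRODUCTION

Best arm identification (BAI) asks for the best of several stochastic alternatives, with error probability at most $\delta$ and as few samples as possible. For independent arms, the cost is known instance by instance as $\delta\to0$ (Garivier & Kaufmann, 2016). The CORSA paper (Anonymous, n.d.) proposed to lower this cost by *correlated sampling*, which needs no model of the reward function. For Gaussian arms with common correlation $\rho$, the bound stated there improves the classical one by a factor of at most $1/(1-\rho)$. That paper names best policy identification as a future direction. There the alternatives may be exponentially many, so that sampling each of them once is already too expensive. This leads to a basic question: how many episodes does a given simulator require when seeds can be shared, and can one algorithm achieve this without knowing the simulator?

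We answer this question up to factors polynomial in the horizon $H$ and the inverse noise level, and logarithms. Consider any instance with a unique best policy and with rewards in $[0,1]$ of private variance at least $\sigma^2$. Let $\tau$ be the number of episodes and $\Lambda=\log(H(2+\mathcal T^*)/\sigma)$. For $\delta\le1/4$, every algorithm that is correct on all simulators satisfies the first bound below, and COAST satisfies the second:

$$
\mathbb E[\tau]\ge c\,\frac{\sigma^4}{H\Lambda^2}\,\mathcal T^*\log\frac1\delta,
\qquad
\mathbb E[\tau]\le C\,\frac{H^5\Lambda^3}{\sigma^6}\,\mathcal T^*\log\frac{\Lambda K}{\delta}.
$$

Here $c$ and $C$ are universal constants.

The main source of savings is *coalescence*. Two service policies for a queue, fed with the same customers, reach the same state whenever both empty the system. Two treatment plans for the same virtual patient may lead to the same health state. Once policies meet under one seed and choose the same action, a single simulated transition serves all of them. A few episodes can therefore reveal the returns of many policies that were never run.

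Our contributions are the following.

- We introduce $\mathcal T^*$ and prove the lower bound under the noise assumption (Theorem 1). It is a min-max ratio of a variance to a squared gap with one new ingredient, a *cut*, which lets the agent leave part of a trajectory unexplored. For a Markov decision process (MDP) with nonatomic transitions, the bound also holds for algorithms that are correct only on MDPs (Corollary 1).
- We derive a square-root rule for the sampling ratio. We also give an MDP for which $\mathcal T^*=O(H^2)$ with shared noise and $\mathcal T^*\ge2^H$ with independent noise (Propositions 1 and 2).
- We propose COAST and prove the upper bound (Theorem 2). The algorithm is correct on every instance and estimates neither the dynamics nor $\mathcal T^*$. Its running time is polynomial in $K$, so the guarantee concerns samples and not computation.

The results connect three lines of research.

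**Instance-Dependent Identification.** Instance-dependent bounds are known for tabular MDPs (Al Marjani & Proutiere, 2021; Narang et al., 2024), deterministic MDPs (Tirinzoni et al., 2022), linear MDPs (Wagenmaker & Jamieson, 2022), and contextual bandits (Li et al., 2022). The last work is closest in form: its complexity resembles ours with $H=1$ and no cut. To our knowledge, nearly matching instance-wise bounds were not known for multi-step problems with unrestricted dynamics and policy classes.

**Agnostic Reinforcement Learning.** Jia et al. (2023) showed that the *spanning capacity* of a policy class governs the worst-case cost of finding an $\epsilon$-optimal member with a generative model. They asked whether one can adapt to the coverability of the actual MDP. Krishnamurthy et al. (2025) showed that one cannot, even in block MDPs. For exact identification with replayable seeds, we find an instance-dependent quantity to which one can adapt.

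**Correlated Sampling.** Common random numbers are a classical tool in simulation (Glasserman & Yao, 1992). Trajectory trees (Kearns et al., 1999) and PEGASUS (Ng & Jordan, 2000) evaluate a whole policy class on shared scenarios, and our access model is essentially theirs. Their analyses bound the number of scenarios. We also determine how much of each scenario has to be explored. COAST borrows the search-then-verify scheme of Karnin (2016), reweighting from boosting (Freund & Schapire, 1997), and randomized truncation with inverse-probability weights (Rhee & Glynn, 2015).

## 2 PROBLEM FORMULATION AND SAMPLE COMPLEXITY

Fix a horizon $H$, a finite action set $\mathcal A$, and an uncountable standard Borel state space, of which an instance may use any part. An *edge* is a triple $e=(h,s,a)$ of a step, a state and an action. A *scenario* specifies an initial state and, for each reachable edge, a reward $r_e\in[0,1]$ and a next state if $h<H$. An *instance* is a probability distribution over scenarios. This covers every seeded simulator with such rewards, since the state may be taken to be the entire history.

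The agent is given a class $\Pi$ of $K\ge2$ policies, each a measurable map from steps and states to actions. In a scenario, policy $\pi$ follows a path $e_1^\pi,\dots,e_H^\pi$. Its value is $\mu_\pi=\mathbb E\sum_h r_{e_h^\pi}$. In all complexity bounds we assume that $\Pi$ has a unique best policy $\pi^*$, with path $e_1^*,\dots,e_H^*$. Let $\Pi'=\Pi\setminus\{\pi^*\}$ and $\Delta_\pi=\mu_{\pi^*}-\mu_\pi$. Let $d_\pi$ be the probability that the paths of $\pi$ and $\pi^*$ differ. Then

$$
0<\Delta_\pi\le Hd_\pi\qquad(\pi\in\Pi'). \tag{1}
$$

**Learning Problem.** The seeds $l=1,2,\dots$ index independent scenarios. In each episode, the agent selects a seed, old or new, and any policy. It observes the resulting states and rewards. After $\tau\ge1$ episodes it stops and recommends $\hat\pi\in\Pi$. An algorithm is *valid* if, on every instance, it stops with a suboptimal recommendation with probability at most $\delta$. Its sample complexity is $\mathbb E[\tau]$.

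**Private Noise.** The following condition plays the role that $\rho<1$ plays for Gaussian arms.

**Assumption 1.** *There is a random element $\xi$, the environment, that determines the initial state and all transitions of the scenario. Given $\xi$, the rewards of distinct edges are independent and have variance at least $\sigma^2$, where $0<\sigma\le1/2$.*

The conditional reward laws may depend on $\xi$ in any way. We write $\ell(e)=1-\mathbb E[r_e\mid\xi]$ for the mean *loss* of an edge. Since $r_e\in[0,1]$, Assumption 1 implies $\ell(e)\ge\sigma^2$.

## 3 INSTANCE-DEPENDENT SAMPLE COMPLEXITY

This section defines the hardness parameter and states the lower bound. We then describe the sampling ratio and work out a two-state example.

### 3.1 LOWER BOUND UNDER CORRELATED SAMPLING

A *sampling ratio* assigns a weight $\omega(e)=\omega(\xi,e)\ge0$ to each reachable edge, with $\mathbb E\sum_e\omega(e)\le1$. Let $\Omega$ be the set of measurable sampling ratios. A *cut* is a function $\kappa$ of $\xi$ with values in $\{0,\dots,H\}$. It describes an agent that examines the first $\kappa$ steps of a challenger and concedes the maximal reward on the rest. The remaining gap and the variance are

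$$
\Delta_\pi(\kappa)=\Delta_\pi-\mathbb E\sum_{h>\kappa}\ell(e_h^\pi),
\qquad
V_\pi(\omega,\kappa)=d_\pi+\mathbb E\sum_{h\le\kappa:\ e_h^\pi\ne e_h^*}\frac1{\omega(e_h^\pi)}. \tag{2}
$$

The term $d_\pi$ accounts for the number of seeds, and the sum accounts for exploration within them. Define

$$
\mathcal T^*=\inf_{\omega\in\Omega}\ \max_{\pi\in\Pi'}\ \inf_{\kappa:\ \Delta_\pi(\kappa)>0}\ \frac{V_\pi(\omega,\kappa)}{\Delta_\pi(\kappa)^2},
\qquad
\Lambda=\log\frac{H(2+\mathcal T^*)}{\sigma}. \tag{3}
$$

This quantity is finite, and $\mathcal T^*\ge1/H^2$ by (1). Our results hold for any $\xi$ that satisfies Assumption 1.

**Theorem 1.** *There is a universal constant $c>0$ such that, for every $\delta\in(0,1/2)$, every valid algorithm, and every instance satisfying Assumption 1,*

$$
\mathbb E[\tau]\ge c\,\frac{\sigma^4}{H\Lambda^2}\,\mathcal T^*\,\mathrm{kl}(\delta,1-\delta). \tag{4}
$$

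Call an instance *Markov* if episodes on fresh seeds are distributed as in one fixed MDP. When states do not repeat, knowing that the instance is Markov does not avoid the bound.

**Corollary 1.** *If the instance in Theorem 1 is Markov with nonatomic next-state distributions, then (4) also holds for algorithms that are valid only on Markov instances.*

**Technical Novelty.** Tilting reward distributions, as in the usual change of measure (Kaufmann et al., 2016), does not suffice. Bounded rewards limit the tilt, whereas an unexplored edge can change the whole future of a trajectory. Our alternative instance tilts the frequently observed edges and redirects the first rarely observed one to a state of maximal reward. The conceded loss therefore enters (2) with coefficient exactly one. This matters because a constant-factor change in the conceded loss can change (3) exponentially. The upper bound has to reproduce the same coefficient without knowing the cuts.

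### 3.2 OPTIMAL SAMPLING RATIO

Let $\overline{\mathcal T}\ge\mathcal T^*$ be the value of (3) with $\kappa\equiv H$. By Jensen's inequality, $\omega$ then needs to depend only on the paths, so $\overline{\mathcal T}$ is defined without Assumption 1. For a distribution $\lambda$ on $\Pi'$, let $m_\lambda(e)$ be the sum of $\lambda(\pi)/\Delta_\pi^2$ over the policies that use $e$. Set $m_\lambda(e)=0$ on the path of $\pi^*$.

**Proposition 1.** *Let $\Gamma=\max_\lambda\big(\mathbb E\sum_e\sqrt{m_\lambda(e)}\big)^2$ and $\mathcal D=\max_{\pi\in\Pi'}d_\pi/\Delta_\pi^2$. Let $W$ be the expected number of edges used by $\Pi$ in one scenario. Then*

$$
\max\{\Gamma,\mathcal D\}\le\overline{\mathcal T}\le\Gamma+\mathcal D,
\qquad
\overline{\mathcal T}\le(1+HW)\,\mathcal D. \tag{5}
$$

The proof shows that an edge should be sampled in proportion to the square root of the weight passing through it. COAST uses this rule.

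**Comparison to Existing Results.** For an ordinary bandit, $\Gamma=\sum_{a\ne a^*}\Delta_a^{-2}$, the classical hardness. In general, $W$ is at most $H$ times the spanning capacity, because each scenario is a deterministic MDP. Theorem 2 below thus recovers the form of the bound of Jia et al. (2023), with the smallest gap in place of $\epsilon$, up to powers of $H$ and logarithms.

The width $W$ can be far smaller. Suppose that the state at each step is a function of the seed and of a latent variable in a finite set $\mathcal Z$. A block MDP whose emission noise is shared between policies has this form. Then $W\le H|\mathcal Z||\mathcal A|$ for every policy class, and no decoder is needed.

### 3.3 TWO-STATE CASE

Let $\mathcal A=\{0,1\}$, and let $\Pi$ contain all $2^H$ action sequences. The state is $(z,x)$, where $z$ indicates that all previous actions were $0$ and $x$ is fresh uniform noise on $[0,1]$. Rewards are independent Bernoulli variables. Their mean is $3/4$ when $h=H$, $z=1$ and $a=0$, and $1/2$ otherwise. Every gap equals $1/4$. The *shared* simulator draws one value of $x$ per step, and the *independent* simulator draws one per edge.

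**Proposition 2.** *The shared simulator has $\mathcal T^*\le16(1+4H^2)$. The independent simulator has $\mathcal T^*\ge4(2^H-1)$.*

By Corollary 1, an algorithm that is valid on MDPs needs $2^H/\mathrm{poly}(H)$ episodes on the independent simulator when $\delta\le1/4$. If it never reuses a seed, it needs as many on the shared simulator, since its observations have the same law. COAST needs $\mathrm{poly}(H)\log(1/\delta)$ episodes there.

## 4 NEARLY OPTIMAL ALGORITHM

This section presents COAST (**COA**lescence-based **S**earch and **T**est) and its guarantee.

### 4.1 COAST ALGORITHM FRAMEWORK

Tracking an estimate of the optimal ratio is not available, because states may never repeat and most policies can never be run. COAST instead keeps weights $\lambda$ on the policies and compares all pairs in *rounds*. A round is designed so that $\pi^*$ beats almost all of the other weight. Phase $k\ge1$ uses $C_0=10^6$ and

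$$
T=4^k,\quad J=2k+1,\quad B=\frac{C_0H^2JT}{\sigma^4},\quad M=\frac{\sigma^2B}{2\sqrt T},\quad R=\Big\lceil3\log\frac{16k^2K}{\delta}\Big\rceil. \tag{6}
$$

**Sampling Rule.** Given weights $\lambda$ of total mass at most one and a scenario, define *shares* by $q_0^\pi=1$ and, for an edge $e$ at step $h$,

$$
q(e)=\max\big\{x\in[0,1]:\ \lambda\{\pi:\ e_h^\pi=e,\ q_{h-1}^\pi\ge x\}\ge x\big\},
\qquad
q_h^\pi=\min\{q_{h-1}^\pi,\ q(e_h^\pi)\}. \tag{7}
$$

Thus $q_h^\pi\ge\theta$ exactly when $\pi$ survives $h$ steps of a beam search that discards edges with surviving weight below $\theta$.

A *pass* with weights $\lambda$ and intensity $\gamma$ uses $T$ fresh seeds. All policies are initially active. On seed $l$, shares are defined from $\lambda_l$, the restriction of $\lambda$ to the active policies, without renormalization. Draw $U$ uniformly from $[0,1]$. Call step $h$ of $\pi$ *sampled* if $q_h^\pi\ge\theta$, where $\theta=\max\{1/T,U^2/\gamma^2\}$. This has probability $p(q_h^\pi)$, where

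$$
p(q)=\min\{1,\gamma\sqrt q\}\,\mathbb I(q\ge1/T).
$$

Lemma 1 in the appendix shows how to observe all sampled steps. Each policy receives a loss estimate and a charge,

$$
\hat L_l(\pi)=\sum_{h\text{ sampled}}\frac{1-r_{e_h^\pi}}{p(q_h^\pi)},
\qquad
c_l(\pi)=\sum_{h\text{ sampled}}\frac1{q_h^\pi}. \tag{8}
$$

A policy *retires* from the pass when its total charge reaches $B$. This prevents a small group of expensive policies from consuming the budget.

**Comparison Rule.** For two distinct policies $\pi,\pi'$, let $Z_l=\gamma(\hat L_l(\pi)-\hat L_l(\pi'))$. Let $\nu$ be the first $l$ at which one of them retires, or $\sum_{i\le l}Z_i^2\ge3HB$, or $l=T$. Put $S=\sum_{l\le\nu}Z_l$.

- If $S\ge M$, then $\pi'$ wins the pass. If $S\le-M$, then $\pi$ wins.
- If $|S|<M$ and exactly one of the two retired at time $\nu$, the retired policy wins.
- Otherwise the pass is a draw.

The second rule is a form of optimism that favors the less explored policy. A *round* consists of $J$ passes with $\gamma=2^{-k},\dots,2^k$, in this order. One policy *beats* another if it wins their first pass that is not a draw.

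**Stopping and Decision Rule.** Each phase first searches for a candidate and then tests it against reweighted challengers.

---

**Algorithm 1:** COAST

**Input:** Confidence level $\delta\in(0,1/2)$ and noise parameter $\sigma\in(0,1/2]$.

For $k=1,2,\dots$, with the parameters (6):

1. **Search.** Start with uniform $\lambda$ and repeat $R$ times:
   - Play a round with weights $\lambda$.
   - Let $v(\pi)$ be the weight that $\pi$ beats minus the weight that beats $\pi$.
   - Set $\lambda(\pi)\leftarrow\lambda(\pi)(1+v(\pi)/2)$.
2. Let $\hat\pi$ be a policy of largest weight, and set $n_\pi=0$ for all $\pi\ne\hat\pi$.
3. **Test.** Repeat $R$ times:
   - Give weight $1/2$ to $\hat\pi$, and spread the rest in proportion to $2^{-n_\pi}$.
   - Play a round, and add one to $n_\pi$ for every $\pi$ beaten by $\hat\pi$.
4. If $n_\pi\ge R/2$ for all $\pi\ne\hat\pi$, stop.

**Output:** The policy $\hat\pi$.

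---

The search update keeps the total weight equal to one, since $\sum_\pi\lambda(\pi)v(\pi)=0$.

**Theorem 2.** *COAST is valid for every input $\sigma$. There is a universal constant $C$ such that, on every instance satisfying Assumption 1 with this $\sigma$,*

$$
\mathbb E[\tau]\le C\,\frac{H^5\Lambda^3}{\sigma^6}\,\mathcal T^*\log\frac{\Lambda K}{\delta}. \tag{9}
$$

*Without Assumption 1, the bound holds with $\overline{\mathcal T}$ in place of $\mathcal T^*$, including in $\Lambda$.*

## 5 FURTHER EXAMPLES

Two analytic examples show that neither the cuts nor the term $\log K$ can be removed.

**Cuts.** Let $H$ be even and the transitions deterministic. The best policy has its own path with independent Bernoulli$(3/4)$ rewards. The other $2^{H/2}$ policies receive Bernoulli$(1/4)$ rewards. They share one path for $H/2$ steps and then separate in a binary tree. The cut $\kappa=H/2$ leaves a gap of $H/8$, so weight $2/H$ on each shared edge gives $\mathcal T^*\le32$. Without cuts, some leaf has weight at most $2^{-H/2}$, so $\overline{\mathcal T}\ge4\cdot2^{H/2}/H^2$.

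**Number of Policies.** Let $H=1$, let the state be uniform on $\{0,1\}^K$, and let policy $i$ play its $i$-th bit. The action of an unknown policy $i^*$ earns a Bernoulli$(3/4)$ reward, and the other action an independent Bernoulli$(1/4)$ reward. By (5), $\mathcal T^*\le24$. Given the states and the agent's randomness, an algorithm is a binary decision tree. For uniform $i^*$, it therefore stops correctly within $t$ episodes with probability at most $2^t/K$. Hence some $i^*$ requires $\Omega(\log K)$ expected episodes.

## 6 CONCLUSION

For simulators with private reward noise, the parameter $\mathcal T^*$ describes the cost of best policy identification with shared seeds on every instance. One algorithm attains it without knowing the dynamics or the coupling. The description is not exact: the bounds differ by a factor $H^6\sigma^{-10}$, apart from logarithms, and the constants are not optimized for practice. Reducing this factor, treating $\epsilon$-optimal answers, and replacing the enumeration of $\Pi$ by an optimization oracle remain open.

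## REFERENCES

- A. Al Marjani and A. Proutiere. Adaptive sampling for best policy identification in Markov decision processes. *ICML*, 2021.
- Anonymous. Best arm identification with correlated sampling. Manuscript, n.d.
- Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.
- P. Glasserman and D. Yao. Some guidelines and guarantees for common random numbers. *Management Science*, 1992.
- Z. Jia, G. Li, A. Rakhlin, A. Sekhari, and N. Srebro. When is agnostic reinforcement learning statistically tractable? arXiv:2310.06113, 2023.
- Z. Karnin. Verification based solution for structured MAB problems. *NeurIPS*, 2016.
- E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
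- M. Kearns, Y. Mansour, and A. Ng. Approximate planning in large POMDPs via reusable trajectories. *NeurIPS*, 1999.
- A. Krishnamurthy, G. Li, and A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
- Z. Li, L. Ratliff, H. Nassif, K. Jamieson, and L. Jain. Instance-optimal PAC algorithms for contextual bandits. *NeurIPS*, 2022.
- A. Narang, A. Wagenmaker, L. Ratliff, and K. Jamieson. Sample complexity reduction via policy difference estimation in tabular reinforcement learning. *NeurIPS*, 2024.
- A. Ng and M. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*, 2000.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- A. Tirinzoni, A. Al Marjani, and E. Kaufmann. Near instance-optimal PAC reinforcement learning for deterministic MDPs. *NeurIPS*, 2022.
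- A. Wagenmaker and K. Jamieson. Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. *NeurIPS*, 2022.

# A APPENDIX

## A.1 PROOF OF THEOREM 1

We may assume $\mathbb E[\tau]<\infty$.

**Step 1: the sampling ratio of the algorithm.** Let $\xi_l$ be the environment of seed $l$, and define

$$
N(x,e)=\sum_l\mathbb P(e\text{ is observed on seed }l\mid\xi_l=x).
$$

An episode shows $H$ edges, so $\mathbb E\sum_eN(\xi,e)\le H\mathbb E[\tau]$. Whether seed $l$ is ever used is independent of $\xi_l$, so $N\le\mathbb E[\tau]$. Hence $\omega=N/(H\mathbb E[\tau])$ belongs to $\Omega$ and satisfies $\omega\le1$.

**Step 2: a challenger and a cut.** Suppose first that $\sigma^4\mathcal T^*>16$. Let $b=2^{-j}$ be the smallest power of two exceeding $16/(\sigma^4\mathcal T^*)$, so that $j\ge0$. By (3), some $\pi\in\Pi'$ satisfies

$$
\Delta_\pi(\kappa)<\tfrac14\sigma^2\sqrt{b\,V_\pi(\omega,\kappa)}\quad\text{for every cut }\kappa. \tag{10}
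$$

Call an edge on the path of $\pi$ *separate* if it is not on the path of $\pi^*$. For $u>0$, let $\kappa_u$ be the number of steps before the first separate edge with $\omega<u$. We call that edge the *cut edge*. If there is none, set $\kappa_u=H$.

Let $u$ be the smallest element of $\{b,2b,4b,\dots,1\}$ with $u^2V_\pi(\omega,\kappa_u)\ge b$, and let $u=2$ if there is none. Write $\kappa=\kappa_u$ and $V=V_\pi(\omega,\kappa)<\infty$. Let $\omega_{\rm cut}$ be the weight of the cut edge, or zero if there is no such edge.

Suppose that $\omega_{\rm cut}\in[u',2u')$ for a power of two $u'$ with $b\le u'<u$. All earlier separate edges have weight at least $u$, so $\kappa_{u'}$ keeps this edge. Since $\omega_{\rm cut}\le4u'^2/\omega_{\rm cut}$, this case contributes at most $4u'^2V_\pi(\omega,\kappa_{u'})<4b$ to $\mathbb E[\omega_{\rm cut}]$. There are at most $j+1$ such values $u'$, and weights below $b$ contribute at most $b$. Therefore

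$$
\mathbb E[\omega_{\rm cut}]\le(4j+5)\,b,\qquad b\le32/(\sigma^4\mathcal T^*). \tag{11}
$$

If $\sigma^4\mathcal T^*\le16$, take $j=0$, $b=1$, any $\pi\in\Pi'$ and $u=2$. Then (11) holds trivially.

**Step 3: the alternative instance.** Choose a state $\top$ that is almost surely unreachable. It exists because only countably many states are reachable with positive probability. Put $\eta=\sigma^2\sqrt b/(4H)$. Put $\beta=\frac12\sqrt{b/V}\le u/2$ if $u\le1$, and $\beta=0$ if $u=2$.

Keep the law of $\xi$. Given $\xi$, modify the edges independently as follows.

- With probability $1-\eta$, the cut edge gives reward one and leads to $\top$, which is absorbing with reward one. Otherwise it is unchanged.
- The reward law of every other edge is multiplied by the density $f_e(r)=1+\beta_e(r-\mathbb E[r_e\mid\xi])$. Here $\beta_e=\beta/\omega(e)$ on separate edges among the first $\kappa$ steps, $\beta_e=-\beta$ on the first edge of $\pi^*$ not used by $\pi$, and $\beta_e=0$ elsewhere.

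We have $|\beta_e|\le1/2$, and the tilt shifts the conditional mean by $\beta_e\operatorname{Var}(r_e\mid\xi)$. A cut edge exists only if the two paths differ, so the conceded loss is at most $Hd_\pi$. The new values therefore satisfy

$$
\mu'_\pi-\mu'_{\pi^*}\ge-\Delta_\pi(\kappa)-\eta Hd_\pi+\sigma^2\beta V. \tag{12}
$$

If $u\le1$, then $d_\pi\le\sqrt V$ shows that the right side is at least $\frac14\sigma^2\sqrt{bV}-\Delta_\pi(\kappa)$. This is positive by (10). If $u=2$, the cut occurs where the paths first separate. Then $\Delta_\pi(\kappa)=-\mathbb E\sum_{h>\kappa}\ell(e_h^*)\le-\sigma^2d_\pi$, and the right side is again positive. Thus $\pi^*$ is suboptimal in the alternative instance.

**Step 4: change of measure.** Set $f_e=\eta$ on the cut edge. Let $\mathcal L$ be the product of $f_e(r_e)$ over all distinct observed pairs of a seed and an edge. Condition on all environments and on the agent's randomness. Edge outcomes are then independent in both instances, and the alternative law of each outcome dominates $f_e$ times its original law. Hence $\mathbb P'(\mathcal E,\tau<\infty)\ge\mathbb E[\mathcal L\,\mathbb I(\mathcal E)]$ for every event $\mathcal E$ determined at time $\tau$.

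For $\mathcal E=\{\hat\pi=\pi^*\}$, validity gives $\mathbb P(\mathcal E)\ge1-\delta$ and $\mathbb E[\mathcal L\,\mathbb I(\mathcal E)]\le\delta$. Also $\mathbb E[\mathcal L]\le1$. Jensen's inequality on $\mathcal E$ and on its complement yields $\mathbb E[-\log\mathcal L]\ge\mathrm{kl}(\delta,1-\delta)$.

Given the environments, the event that an edge is observed is independent of its reward. Moreover, $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, so a tilted edge has $\mathbb E[-\log f_e\mid\xi]\le\beta_e^2/4$. It follows that

$$
\mathrm{kl}(\delta,1-\delta)\le\mathbb E\sum_eN(\xi,e)\,\mathbb E[-\log f_e\mid\xi]
\le H\mathbb E[\tau]\Big(\frac{\beta^2V}{4}+\mathbb E[\omega_{\rm cut}]\log\frac1\eta\Big).
$$

Here $\beta^2V\le b/4$, and both $j$ and $\log(1/\eta)$ are $O(\Lambda)$. By (11), the bracket is $O(\Lambda^2/(\sigma^4\mathcal T^*))$, which proves (4). $\square$

## A.2 PROOF OF COROLLARY 1

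It suffices to show that $\mathbb P'(\tau<\infty,\hat\pi=\pi^*)\le\delta$ for the alternative instance above. Draw $m$ independent scenarios from it, and let $\mathcal I_m$ be the uniform distribution on them.

There are finitely many action sequences, and the original transitions are nonatomic. So, almost surely, no two of these scenarios share a state other than $\top$ at a step $h\ge2$. In $\mathcal I_m$, all outcomes after the first step are then deterministic functions of the edge. Thus $\mathcal I_m$ is Markov.

By the law of large numbers, $\pi^*$ is suboptimal in $\mathcal I_m$ with probability tending to one. After averaging over $\mathcal I_m$, the first $t$ seeds used are within total variation $t^2/m$ of independent draws from the alternative. Therefore $\mathbb P'(\tau\le t,\hat\pi=\pi^*)\le\delta+o(1)$. Let $m\to\infty$ and then $t\to\infty$. $\square$

## A.3 PROOF OF PROPOSITION 1

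Let $F_\pi(\omega)=(V_\pi(\omega,H)-d_\pi)/\Delta_\pi^2$. These functions are convex. They are all finite for the ratio $\omega_0$ that equals $1/W$ on the edges used by $\Pi$. Mixing with $\omega_0$ shows that the infima below may be restricted to ratios for which all $F_\pi$ are finite. The minimax theorem gives

$$
\inf_\omega\max_\pi F_\pi(\omega)=\max_\lambda\inf_\omega\mathbb E\sum_e\frac{m_\lambda(e)}{\omega(e)}=\Gamma.
$$

The last step is the Cauchy–Schwarz inequality, with equality for $\omega\propto\sqrt{m_\lambda}$. This proves the first part of (5). The second follows from $V_\pi(\omega_0,H)\le(1+HW)d_\pi$. $\square$

## A.4 PROOF OF PROPOSITION 2

The shared simulator has $W\le4H$, so (5) gives the first claim.

In the independent simulator, distinct policies almost surely have distinct last edges. For any $\omega$, some $\pi\in\Pi'$ therefore has $\mathbb E[\omega(e_H^\pi)]\le1/(2^H-1)$. A cut concedes at least $\frac12\mathbb P(\kappa<H)$, so $\Delta_\pi(\kappa)>0$ forces $\mathbb P(\kappa=H)>1/2$. By the Cauchy–Schwarz inequality,

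$$
V_\pi(\omega,\kappa)\ge\frac{\mathbb P(\kappa=H)^2}{\mathbb E[\omega(e_H^\pi)]}\ge\frac{2^H-1}{4}.
$$

Since $\Delta_\pi(\kappa)\le1/4$, the second claim follows. $\square$

## A.5 PROOF OF THEOREM 2

Lemma 1 bounds the cost of a pass, Lemma 2 proves validity, and Lemma 3 shows that $\pi^*$ beats almost all challengers. Within a pass, $\mathbb E_{l-1}$ denotes expectation given the history before seed $l$. We repeatedly use $M^2=C_0H^2JB/4$.

The shares (7) satisfy, for an edge $e$ at step $h$,

$$
\lambda\{\pi:\ e_h^\pi=e,\ q_h^\pi<q_{h-1}^\pi\}\ \le\ q(e)\ \le\ \lambda\{\pi:\ e_h^\pi=e,\ q_h^\pi=q(e)\}. \tag{13}
$$

Indeed, the weight in (7) is nonincreasing and left-continuous in $x$, so the maximum is attained. The right inequality is the defining condition at $x=q(e)$. The left one follows by letting $x\downarrow q(e)$, and it is trivial if $q(e)=1$. Induction on $h$ also gives $q_h^\pi\ge\lambda(\pi)$.

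**Lemma 1.** *A pass can be carried out with at most $2B$ episodes. For any two policies, let $I_l$ indicate that their paths differ on seed $l$. Then*

$$
Z_l^2\le H^2\gamma^2I_l+H\big(c_l(\pi)+c_l(\pi')\big),\qquad\sum_{l\le\nu}Z_l^2\le4HB. \tag{14}
$$

*Proof.* One episode reveals the initial state of a seed. Suppose that we know the policies with $q_{h-1}^\pi\ge\theta$, their shares, and their states at step $h$. Only these policies enter (7) for $x\ge\theta$. So we can list the edges with $q(e)\ge\theta$ and compute their shares. Running one policy through each of them reveals its reward and next state, which completes step $h$.

By the right inequality in (13), each such edge contributes at least one to $\sum_\pi\lambda_l(\pi)c_l(\pi)$. Since $c_l\le HT$, a policy is charged at most $B+HT$ while active. The pass thus uses at most $T+B+HT\le2B$ episodes.

On a sampled step, $\gamma^2/p(q)^2=\max\{\gamma^2,1/q\}\le T$. The Cauchy–Schwarz inequality gives

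$$
(\gamma\hat L_l)^2\le\min\{H^2\gamma^2+Hc_l,\ H^2T\}.
$$

The two estimates are nonnegative, and they agree if the paths agree. This proves the first part of (14), and also $Z_l^2\le H^2T\le HB$. The second part follows from the definition of $\nu$. $\square$

**Lemma 2.** *COAST is valid.*

*Proof.* In a test round, $\hat\pi$ has weight $1/2$, so its shares are at least $1/2$. Its total charge is at most $2HT<B$, and it never retires. Its loss estimate is unbiased, while the estimate of any policy $\pi$ has mean at most $H-\mu_\pi$.

Suppose that $\mu_\pi>\mu_{\hat\pi}$, and take $\pi'=\hat\pi$. Then $\mathbb E_{l-1}Z_l\le0$, and $\hat\pi$ can win a pass only if $S\ge M$. By (14) and Chebyshev's inequality for the martingale part of $S$, this has probability at most $4HB/M^2\le16/(C_0J)$. So $\hat\pi$ beats $\pi$ in a round with conditional probability at most $1/16$.

It does so in at least $R/2$ rounds with probability at most $2^R16^{-R/2}\le\delta/(16k^2)$. Summing over $k$ proves the lemma. $\square$

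**Lemma 3.** *Suppose that Assumption 1 holds and that*

$$
T\ge C_0^2H^3J\,\mathcal T^*/\sigma^2. \tag{15}
$$

*In a round with any distribution $\lambda$, the policies in $\Pi'$ that $\pi^*$ fails to beat have expected total weight at most $10^{-3}$.*

*Proof.* Fix $\omega\in\Omega$ and cuts $\kappa_\pi$ such that $g_\pi=\Delta_\pi(\kappa_\pi)>0$ and $V_\pi(\omega,\kappa_\pi)\le2\mathcal T^*g_\pi^2$ for all $\pi\in\Pi'$. By (1) and (2),

$$
d_\pi\le2\mathcal T^*g_\pi^2,\qquad\frac1{2H\mathcal T^*}\le g_\pi\le H. \tag{16}
$$

Let $\gamma_\pi$ be the power of two with $4M\le\gamma_\pi Tg_\pi<8M$. Since $M=C_0H^2J\sqrt T/(2\sigma^2)$, (15) and (16) give $T^{-1/2}\le\gamma_\pi\le T^{1/2}$. Thus $\gamma_\pi$ is one of the intensities of the round.

Consider a policy $\pi\in\Pi'$ of positive weight and a pass with $\gamma\le\gamma_\pi$. Take $\pi'=\pi^*$, and write $\kappa=\kappa_\pi$. Put $\alpha=\sigma^2/\sqrt T$, so that $\alpha B=2M$. We study

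$$
X_l=Z_l-\alpha c_l(\pi),
$$

which compares the evidence against $\pi$ with the charge to $\pi$.

**Step 1: the drift.** Fix $l\le\nu$, and condition on the past and on $\xi_l$. Step $h$ contributes

$$
\phi_h=\mathbb I(q_h^\pi\ge1/T)\Big(\gamma\,\ell(e_h^\pi)-\frac{\alpha\,p(q_h^\pi)}{q_h^\pi}\Big)
$$

to the mean of $\gamma\hat L_l(\pi)-\alpha c_l(\pi)$. For $q\ge1/T$, we have $\alpha p(q)/q\le\gamma\sigma^2/\sqrt{Tq}\le\gamma\sigma^2$. Since $\ell\ge\sigma^2$, the steps $h>\kappa$ satisfy $\phi_h\ge0$.

For every step, considering the cases $q_h^\pi<1/T$ and $q_h^\pi\ge1/T$ gives

$$
\gamma\,\ell(e_h^\pi)-\phi_h\le\min\Big\{\frac{\gamma}{\sqrt{Tq_h^\pi}},\ \frac{2}{\sqrt T\,q_h^\pi}\Big\}. \tag{17}
$$

The second bound uses $\gamma\le\sqrt T$ and $p\le1$.

Let $q=q_\kappa^\pi>0$ be the smallest share among the first $\kappa$ steps. If $q<1$, let $e$ be the last of these edges at which the share of $\pi$ strictly decreases. We call $e$ the *bottleneck*, and note that $q=q(e)$.

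If the bottleneck exists and is off the path of $\pi^*$, the sum of (17) over $h\le\kappa$ is at most

$$
\frac{\gamma H}{\sqrt{Tq}}\le\frac{\gamma}{4\mathcal T^*g_\pi\,\omega(e)}+y_l(\pi),
\qquad\text{where}\quad y_l(\pi)=\frac{8MH^2\mathcal T^*}{T^2}\cdot\frac{\omega(e)}q.
$$

This uses the arithmetic–geometric mean inequality and $\gamma g_\pi\le8M/T$. The quantity $1/\omega(e)$ is a term in the sum defining $V_\pi(\omega,\kappa)$. So the first summand has expectation at most $\gamma g_\pi/2$.

In all other cases, the sum of (17) is at most $y_l(\pi):=2H/(\sqrt Tq)$.

Finally, $\mathbb E_{l-1}\hat L_l(\pi^*)\le H-\mu_{\pi^*}$ and $\mathbb E\sum_{h\le\kappa}\ell(e_h^\pi)=H-\mu_{\pi^*}+g_\pi$. Combining these bounds,

$$
\mathbb E_{l-1}X_l\ge\gamma g_\pi/2-\mathbb E_{l-1}y_l(\pi). \tag{18}
$$

**Step 2: the error is small for most policies.** Fix $\gamma$, and let sums range over the policies of positive weight with $\gamma_\pi\ge\gamma$. By the left inequality in (13), the active policies with a given bottleneck contribute at most one to $\sum_\pi\lambda_l(\pi)/q$. The same holds for those without a bottleneck. The path of $\pi^*$ has $H$ edges, so

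$$
\sum_\pi\lambda_l(\pi)y_l(\pi)\le\frac{8MH^2\mathcal T^*}{T^2}\sum_e\omega(e)+\frac{2H(H+1)}{\sqrt T}.
$$

Let $Y_\pi=\sum_{l\le\nu}\mathbb E_{l-1}y_l(\pi)$. Policy $\pi$ is active on all seeds $l\le\nu$. Taking expectations and using (15),

$$
\sum_\pi\lambda(\pi)\,\mathbb E[Y_\pi]\le\frac{8MH^2\mathcal T^*}{T}+4H^2\sqrt T\le\frac{3M}{C_0J}.
$$

Markov's inequality gives $\sum_\pi\lambda(\pi)\mathbb P(Y_\pi>M/3)\le9/(C_0J)$.

**Step 3: fluctuations.** We have $\sum_{l\le\nu}\alpha^2c_l(\pi)^2\le\alpha^2\cdot HT\cdot2B\le HB/8$. Together with (14), this gives $\sum_{l\le\nu}X_l^2\le9HB$. So the martingale $\sum_{l\le\nu}(X_l-\mathbb E_{l-1}X_l)$ is below $-M/3$ with probability at most $81HB/M^2\le324/(C_0J)$.

If this does not happen and $Y_\pi\le M/3$, then (18) yields

$$
S\ge\frac{\nu\gamma g_\pi}2+\alpha\sum_{l\le\nu}c_l(\pi)-\frac{2M}3. \tag{19}
$$

**Step 4: the outcome.** Suppose that (19) holds in every pass with $\gamma\le\gamma_\pi$. In these passes $S>-M$, and $S\ge M$ whenever $\pi$ retires at time $\nu$. Thus $\pi$ wins none of them.

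Now consider the pass with $\gamma=\gamma_\pi$. If $\nu=T$, then (19) gives $S\ge M$, and $\pi^*$ wins. It also wins if either policy retires at time $\nu$. In the remaining case, both total charges are below $B$ and $\sum_{l\le\nu}Z_l^2\ge3HB$. By (14), this forces $H\gamma_\pi^2\sum_{l\le T}I_l\ge B$. By Markov's inequality, (15) and (16), that event has probability at most

$$
\frac{H\gamma_\pi^2Td_\pi}{B}\le\frac{128HM^2\mathcal T^*}{TB}=\frac{32C_0H^3J\mathcal T^*}{T}\le\frac8{C_0}.
$$

Summing the bounds of Steps 2 and 3 over the $J$ passes, the expected unbeaten weight is at most $(9+324+8)/C_0<10^{-3}$. $\square$

We now bound the sample complexity. Consider a phase that satisfies (15). The choice of $R$ ensures that $0.71^RK\le1/32$.

**The search finds $\pi^*$.** In a search round, let $x=\lambda(\pi^*)$, and let $\zeta$ be the weight of the policies in $\Pi'$ that $\pi^*$ fails to beat. Then $v(\pi^*)\ge1-x-2\zeta$. The function $1/(1+v/2)$ is decreasing and $2$-Lipschitz on $[-1,1]$, and it is at most $1-v/3$ on $[0,1]$. By Lemma 3, the updated weight $x'$ satisfies

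$$
\mathbb E\Big[\frac1{x'}\ \Big|\ \lambda\Big]\le\frac{1-(1-x)/3+0.004}{x}=\Big(\frac23+0.004\Big)\frac1x+\frac13.
$$

Initially $1/x=K$. After $R$ rounds, $\mathbb E[1/x]\le0.71^RK+1.013$. Markov's inequality for $1/x-1\ge0$ shows that $x\le1/2$ with probability at most $1/16$. Otherwise $\hat\pi=\pi^*$.

**The test accepts $\pi^*$.** Suppose that $\hat\pi=\pi^*$, and let $\Phi=\sum_{\pi\in\Pi'}2^{-n_\pi}$. The challengers have total weight $1/2$, so by Lemma 3 their expected unbeaten fraction is at most $0.002$. Each round therefore multiplies $\Phi$ by at most $0.501$ in conditional expectation. Rejection implies $\Phi>2^{-R/2}$, which has probability at most $K(0.501\sqrt2)^R\le1/32$.

**The total cost.** Let $k^*$ be the first phase that satisfies (15). All later phases satisfy it too, and each of these phases fails to stop with conditional probability at most $1/8$. Since $H^3\mathcal T^*\ge1$, we have $k^*=O(\Lambda)$ and $4^{k^*}=O(H^3\Lambda\mathcal T^*/\sigma^2)$.

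By Lemma 1, phase $k$ uses at most

$$
4RJB=O\big(H^2\sigma^{-4}k^24^k\log(kK/\delta)\big)
$$

episodes. A phase $k>k^*$ is reached with probability at most $8^{-(k-k^*)}$. The expected total is thus at most a constant times the bound for phase $k^*$, which proves (9).

Assumption 1 was used only to show that $\phi_h\ge0$ for $h>\kappa$. Without it, let $\xi$ be the whole scenario and take $\kappa_\pi\equiv H$. The same proof then gives (9) with $\overline{\mathcal T}$. $\square$
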